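# Spurious Local Equilibria in Smooth Markets: A Sharp Threshold at Slope Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth markets make auctions differentiable by dividing the item and its price among the bidders with a softmax. Existing guarantees concern global equilibria of this surrogate game, whereas a gradient method can come to rest at any stationary point. We determine all zero-temperature limits of monotone symmetric stationary points in the smoothed first-price auction, for any number of bidders and any i.i.d. prior with a positive continuous density. The Bayesian Nash equilibrium is the only limit if and only if its bid function has slope at most two. Otherwise, the smooth market has exact local equilibria that remain exploitable however small the temperature is. After an arbitrarily small change of the prior, they can be almost truthful. The cause is the smoothed price. If bidders pay their own bid for their fraction of the item, the spurious limits disappear for every such prior.

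## 1. Introduction

Equilibria of auctions are increasingly computed by gradient ascent in self-play. To make backpropagation usable for this task, Kohring, Pieroth, and Bichler (2023) introduced the *smooth market* (SM). Each bidder receives a fraction of the item, given by a softmax of the bids at temperature $\lambda$, and pays the same fraction of the original price. They showed that an $\varepsilon$-equilibrium of the SM in bi-Lipschitz strategies is an $(\varepsilon+O(\lambda))$-equilibrium of the auction.

Gradient ascent, however, only tests small deviations, and it does not keep strategies uniformly bi-Lipschitz. We therefore ask what a vanishing gradient in the SM says about the original auction. One might expect the stationary points to approach the equilibrium as $\lambda\to0$. This can fail even in the textbook model.

**Example 1.1.** Two bidders in a first-price auction draw values from the density $\frac12+8v^{15}$ on $[0,1]$, which has a monotone hazard rate. For every small $\lambda$, the SM has a monotone symmetric profile in which every type's bid is a local maximum of that type's utility. Yet in the original auction, a bidder can gain at least a fixed positive amount by deviating from this profile.

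The reason is a kink. In the SM, raising a bid raises the price only once the bid is the highest. Let $Q$ and $q$ be the distribution function and density of the highest opposing value, and suppose that a short interval of types, of length $d$ and near $v$, pools at a bid $b$. Marginal utility then drops by about $qd/2$ at $b$, because a two-way tie yields half of the item. Across the pool, marginal utilities differ by about $dQ/(v-b)$. The kink can hold the whole pool in place when $(v-b)q/Q>2$. At the equilibrium, the left-hand side is the slope of the bid function.

Our contribution is to show that this calculation accounts for all spurious limits. We characterize the limits of monotone stationary strategies without assuming their continuity, and we obtain each limit from exact local equilibria. This gives the threshold at slope two. It also gives a guarantee for the SM under all log-concave distribution functions, and a change of the price rule that extends the guarantee to all priors in our class.

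## 2. Related Work

The closest work is Kohring et al. (2023), whose Proposition 4.5 and Theorem 4.6 compare utilities and global approximate equilibria of the two games. Those statements do not cover stationary points, and our results do not contradict them.

Stationary points are better understood in the unsmoothed auction. Bichler et al. (2023) showed that the equilibrium is the only solution of the first-order variational inequality in the interior of a class of uniformly increasing strategies. Bichler et al. (2026) proved that symmetric gradient play, understood in the viscosity sense, converges to its unique stationary point from every continuous monotone feasible strategy. They also showed that monotone consistent regularizations select the same dynamics. We find that the SM does not inherit this uniqueness, even as $\lambda\to0$. Gradient learning of mixed strategies on finite grids was studied by Bürgermeister et al. (2026). Entropic smoothing has also been applied to pacing equilibria, where a convex potential is available (Xie et al., 2026).

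Our proofs adapt several classical ideas. The construction uses a fixed point in monotone strategies (Athey, 2001) and the envelope formula (Milgrom & Segal, 2002). The converse uses a Caccioppoli-type estimate and an analogue of the stress in a particle system (Irving & Kirkwood, 1950), for which we derive a one-sided bound in the spirit of Oleinik (1957). The use of analyticity to restrict the support of a distribution is familiar from Smith (1971).

## 3. Preliminaries

### 3.1. The Auction and Its Smooth Market

We consider a first-price auction with $n\ge2$ risk-neutral bidders and bids in $[0,1]$. The following assumption is in force throughout.

**Assumption 3.1.** Values are private and i.i.d., with distribution function $F$ and a continuous, strictly positive density $f$ on $[0,1]$.

Write $Q=F^{n-1}$ and $q=Q'$. The symmetric Bayesian Nash equilibrium (BNE) and its slope are (Krishna, 2009)
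$$\beta^*(v)=v-\frac1{Q(v)}\int_0^vQ,\qquad (\beta^*)'(v)=\big(v-\beta^*(v)\big)\frac{q(v)}{Q(v)}.$$

For $\theta\in[0,1]$, define the smoothed ex post utility
$$u_i(v_i,b)=\Big(v_i-(1-\theta)b_i-\theta\max_jb_j\Big)\frac{e^{b_i/\lambda}}{\sum_je^{b_j/\lambda}}.$$
The SM of Kohring et al. (2023) is the case $\theta=1$. We call $\theta=0$ *own-bid pricing*.

### 3.2. Stationary Points and Local Equilibria

As in the experiments of Kohring et al. (2023), all bidders share one bid function. A *strategy* is a nondecreasing function $\beta$ on $[0,1]$ with $0\le\beta(v)\le v$. It may jump and may pool types. Its *loss* is the ex ante gain from best responding to it in the original auction, under any tie-breaking rule.

Let $U(v,b)$ be the smoothed interim utility of type $v$ bidding $b$ against $\beta$, and let $\partial^\pm U$ be its one-sided derivatives in $b$. We call $\beta$ *$\varepsilon$-stationary* if, for all $v\in(0,1)$,
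$$\partial^+U(v,\beta(v))\le\varepsilon,\qquad\text{and}\qquad\partial^-U(v,\beta(v))\ge-\varepsilon\ \text{ whenever }\beta(v)>0.$$
It is a *local equilibrium* if $\beta(v)$ is a local maximizer of $U(v,\cdot)$ for all $v\in(0,1)$. Local equilibria are $0$-stationary.

A *limit strategy* is the right-continuous version on $[0,1)$ of an $L^1$ limit of $\varepsilon_\lambda$-stationary strategies, along a sequence $\lambda\to0$ with $\varepsilon_\lambda=o(\lambda^3)$. By Helly's theorem, every such sequence has a convergent subsequence.

## 4. Stationary Points of Smoothed Single-Item Auctions

### 4.1. The Set of Limits

Define the *overpayment* of a bid function $\beta$ and the *barrier* of the prior by
$$\Delta(v)=Q(v)\big(\beta(v)-\beta^*(v)\big),\qquad H(v)=\frac{Q(v)^2}{q(v)}\Big((\beta^*)'(v)-\frac2\theta\Big)=\int_0^vQ-\frac{2Q(v)^2}{\theta q(v)},$$
with $H=-\infty$ if $\theta=0$. Note that
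$$\Delta(v)>H(v)\iff\theta\,(v-\beta(v))\,q(v)<2Q(v).\tag{1}$$
A right-continuous $\beta$ on $[0,1)$ with $\beta(0)=0$ is *admissible* if $\Delta$ is nondecreasing and is constant near every $v\in(0,1)$ with $\Delta(v)>H(v)$. Thus, the overpayment may grow only where it does not exceed the barrier.

**Theorem 4.1.** *Every limit strategy is strictly increasing and admissible.*

*Proof Sketch.* The difficulty is that bids may cluster at scale $\lambda$, so the smoothed bid density seen by the bidders need not converge to the limiting density. Positive definiteness of the logistic kernel gives one inequality between the two, which makes $\Delta$ nondecreasing. Where (1) holds, comparing neighboring types bounds the bid density in $L^2$, and analyticity then excludes clustering. A one-sided bound on the interaction across a bid level excludes gaps. The full proof is in Appendix B.

**Theorem 4.2.** *For every admissible $\beta$, there are local equilibria $\beta_\lambda$, one for each sufficiently small $\lambda$, with $\beta_\lambda\to\beta$ in $L^1$.*

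The proof, in Appendix C, supports each jump of $\beta$ by a pool of mass $O(\lambda)$.

There is a largest admissible function, namely
$$\bar\beta=\beta^*+\bar\Delta/Q,\qquad\bar\Delta(v)=\sup_{0<s\le v}\max\{H(s),0\}\le\int_0^vQ.\tag{2}$$
Indeed, $\bar\beta$ is admissible because $\max\{H,0\}$ is continuous and tends to $0$ at $0$. If $\beta$ is admissible and $\Delta(v)>0$, let $s$ be the first point at which $\Delta$ takes the value $\Delta(v)$. Then $\Delta$ is not constant near $s$, so $\Delta(v)\le H(s)\le\bar\Delta(v)$.

### 4.2. Approximation Quality

**Theorem 4.3.**

1. *Suppose $\theta\sup(\beta^*)'\le2$. Then all $o(\lambda^3)$-stationary strategies converge to $\beta^*$ as $\lambda\to0$, locally uniformly on $[0,1)$, and their losses tend to zero.*
2. *Suppose $\theta\sup(\beta^*)'>2$. Then there are local equilibria for all small $\lambda$ whose losses tend to a positive constant.*

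*Proof.* In the first case $\bar\Delta=0$, so $\beta^*$ is the only limit strategy by Theorem 4.1. The convergence is locally uniform because the strategies are monotone and $\beta^*$ is continuous. In the second case $\bar\beta\ne\beta^*$, and we apply Theorem 4.2 to $\bar\beta$.

In both cases the limit $\beta$ is strictly increasing, so the bid distribution functions converge uniformly to a continuous one. Hence the original interim utilities converge uniformly, and the losses converge to the loss of $\beta$. The loss of $\beta^*$ is zero. Conversely, if the loss of $\beta$ is zero, the envelope formula gives $(v-\beta(v))Q(v)=\int_0^vQ$ a.e., that is, $\beta=\beta^*$. ∎

### 4.3. Choosing the Price Rule

If $F$ is log-concave, then $Q(s)\le Q(v)e^{-(v-s)q(v)/Q(v)}$. Integration gives $\int_0^vQ\le Q(v)^2/q(v)$, so $(\beta^*)'\le1$. The original SM therefore has no spurious limits for these priors, including the uniform prior used by Kohring et al. (2023).

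Above the threshold, lowering the temperature does not remove the spurious local equilibria, but lowering $\theta$ does. In particular, **with own-bid pricing, part 1 of Theorem 4.3 applies to every prior satisfying Assumption 3.1 and every $n$.** This change moves utilities by at most $\lambda$, by (3) below, so it preserves the known $O(\lambda)$ utility bound.

## 5. Examples

### 5.1. A Regular Prior

In Example 1.1, $F(v)=(v+v^{16})/2$. Hence
$$(\beta^*)'(1)=f(1)\int_0^1F=\frac{17}2\cdot\frac{19}{68}=\frac{19}8>2,$$
and the claim follows from Theorem 4.3.

### 5.2. Almost Truthful Local Equilibria

The error can consume nearly all of the bidders' surplus.

**Proposition 5.1.** *Let $\theta>0$ and $\eta\in(0,1)$. Every prior is within total variation distance $\eta$ of a prior for which local equilibria converge to a strategy with $\beta(v)\ge v-\eta$ for all $v$.*

*Proof.* For $0<s\le v$, the inequality $\bar\Delta(v)\ge H(s)$ gives $v-\bar\beta(v)\le v-s+2/(\theta f(s))$. Mix the prior, with weight $\eta$, with continuous bumps at the positive multiples of $\eta/2$. Make them so narrow that the new density is at least $4/(\theta\eta)$ at these points. For $v\ge\eta/2$, let $s$ be the largest such point not exceeding $v$. For smaller $v$, the bound is trivial. Now apply Theorem 4.2 to $\bar\beta$. ∎

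### 5.3. The Gradient Tolerance

Some relation between $\varepsilon_\lambda$ and $\lambda$ is necessary, for every $\theta$. Take two bidders with uniform values, and let $1/d=\lfloor1/(3\lambda\ln(1/\lambda))\rfloor$. Let the types in $[jd,(j+1)d)$ bid $b_j=j(d-4\lambda)$. For small $\lambda$, distinct bids are at least $2\lambda\ln(1/\lambda)$ apart. In the notation of Appendix A,
$$W'(b_j)=\frac d{4\lambda}+O(\lambda),\quad v-b_j=4j\lambda+O(d),\quad W(b_j)=jd+O(d),\quad R(b_j\pm)=O(d).$$
By (4), these strategies are $O(\lambda\ln^2(1/\lambda))$-stationary. They nevertheless converge to truthful bidding.

## 6. Conclusion and Future Work

When does a vanishing gradient in a smooth market certify an approximate equilibrium? For monotone symmetric play in the first-price auction at small temperatures, it does so exactly when the equilibrium slope never exceeds two. Under own-bid pricing, no condition on the slope is needed.

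Our results concern rest points. We do not show that a particular training procedure is attracted to the spurious ones, and the neighborhoods in which their bids are optimal depend on $\lambda$ and on the type. The exact gradient tolerance, between $\lambda^3$ and $\lambda\ln^2(1/\lambda)$, remains open, as do asymmetric and non-monotone profiles.

## References

Athey, S. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica*, 69(4):861–889, 2001.

Bichler, M., Lunowa, S. B., Oberlechner, M., Pieroth, F. R., and Wohlmuth, B. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398, 2023.

Bichler, M., Hierhager, P., and Höhener, J.-S. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897, 2026.

Bürgermeister, J., Durmann, J., Bichler, M., Ahunbay, M. Ş., Pradelski, B., and Scarsini, M. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.

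Irving, J. H. and Kirkwood, J. G. The statistical mechanical theory of transport processes. IV. The equations of hydrodynamics. *Journal of Chemical Physics*, 18(6):817–829, 1950.

Kohring, N., Pieroth, F. R., and Bichler, M. Enabling first-order gradient-based learning for equilibrium computation in markets. In *International Conference on Machine Learning*, PMLR 202:17327–17342, 2023.

Krishna, V. *Auction Theory*. Academic Press, 2009.

Milgrom, P. and Segal, I. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

Oleinik, O. A. Discontinuous solutions of non-linear differential equations. *Uspekhi Matematicheskikh Nauk*, 12(3):3–73, 1957.

Smith, J. G. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18(3):203–219, 1971.

Xie, Y., Tu, S., Gao, Y., Zhang, Y., and Kumar, D. Computing multi-slot first-price pacing equilibria at scale via entropic smoothing. arXiv:2610.24323, 2026.

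## A. Estimates for the Smoothed Utility

Positive constants $c,C$ may change from line to line and never depend on $\lambda$. We identify distribution functions with their measures. Let the opposing bids $B_2,\dots,B_n$ be i.i.d. with distribution $G_\lambda$, and put
$$M=\max_jB_j,\qquad S=\lambda\ln\sum_je^{B_j/\lambda}\in[M,M+\lambda\ln(n-1)].$$
Let $\sigma(t)=1/(1+e^{-t})$, $K=\sigma'$, and $K_\lambda(t)=K(t/\lambda)/\lambda$. The kernel $K$ is even and analytic for $|\operatorname{Im}t|<\pi$. Its Fourier transform $\pi\xi/\sinh(\pi\xi)$ is positive. Define
$$W(b)=\mathbb E\,\sigma\Big(\frac{b-S}\lambda\Big),\qquad k(b)=\int K_\lambda(b-y)\,dG_\lambda(y),\qquad\mu(b)=\frac1\lambda\int e^{-|b-y|/(2\lambda)}\,dG_\lambda(y).$$
Then
$$U(v,b)=(v-b)W(b)-\theta\,\mathbb E\Big[(M-b)^+\sigma\Big(\frac{b-S}\lambda\Big)\Big],\tag{3}$$
where the integrand lies in $[0,\lambda]$. Differentiation gives
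$$\partial^\pm U(v,b)=(v-b)W'(b)-W(b)+\theta R(b\pm),\tag{4}$$
$$R(b)=\mathbb E\Big[\sigma\Big(\frac{b-S}\lambda\Big)-(M-b)K_\lambda(b-S);\ M>b\Big].$$
In particular, $\partial^-U(v,b)<0$ if $b>v$. The exponential decay of $K$ and its derivatives yields
$$|R(b\pm)|+|W(b)-G_\lambda(b)^{n-1}|\le C\,\mathbb E\,e^{-|M-b|/(2\lambda)},\tag{5}$$
as well as $|W^{(r)}|\le C\lambda^{1-r}\mu$ for $r=1,2,3$, $k\le\mu$, and $|k'|\le\mu/\lambda$. Both $\ln W'$ and $\ln\mu$ are $(1/\lambda)$-Lipschitz, and $\int_{\mathbb R}\mu=4$.

The kinks of $U$ are described by the measure $\kappa(A)=\mathbb E[\sigma((M-S)/\lambda);\,M\in A]$. For $b\le b'$,
$$R(b')-R(b-)=-\kappa([b,b'])+\int_b^{b'}O(\mu(y))\,dy,\qquad\kappa(A)\le\tfrac12\Pr(M\in A).\tag{6}$$
Since $R\ge-1/e$, (4) implies
$$\partial^+U(v,b)\le\tfrac12\ \Longrightarrow\ (v-b)W'(b)\le2.\tag{7}$$
Finally, if $A\ni b$ is an interval of length at most $\lambda$, then $|b-S|\le C\lambda$ on $\{M\in A\}$. Therefore
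$$G_\lambda(\inf A)^{n-2}\,G_\lambda(A)\le\Pr(M\in A)\le C\lambda W'(b).\tag{8}$$
For a strategy we have $G_\lambda\ge F$, so the first factor is bounded below away from the bid zero.

**Lemma A.1.** *Uniformly in $b$ and $G_\lambda$,*
$$W'=(n-1)G_\lambda^{n-2}k+O(\lambda\mu^2),\qquad W''=(n-1)G_\lambda^{n-2}k'+O(\mu^2).$$

*Proof.* For $n=2$ there is no error, so let $n\ge3$. For $r=1,2$, put $\psi(z)=\sigma^{(r)}(-\ln z)$ and $z_j=e^{(B_j-b)/\lambda}$. Then $|\psi(z)|\le\min\{z,1/z\}$ and $|\psi'(z)|\le C(1+z)^{-2}$. We claim that
$$\Big|\psi\Big(\sum_jz_j\Big)-\sum_j\psi(z_j)\prod_{l\ne j}\mathbf 1_{z_l\le1}\Big|\le C\sum_{j\ne l}e^{-(|\ln z_j|+|\ln z_l|)/2}.$$
Let $x\ge y$ be the two largest $z_j$. The left side is at most $Cy$ if $x\le1$, at most $Cy/x^2$ if $y\le1<x$, and at most $1/x$ if $y>1$. In each case, the term for the pair $x,y$ on the right suffices. Taking expectations gives $|\lambda^rW^{(r)}-(n-1)G_\lambda^{n-2}\lambda^rk^{(r-1)}|\le C(\lambda\mu)^2$. ∎

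**Lemma A.2.** *For each $\eta>0$ there is $c_\eta>0$ such that the following holds for all small $\lambda$. If $v'-v\ge2\eta$ and a strategy $\beta$ satisfies $\partial^+U(s,\beta(s))\le\frac12$ for all $s\in(v,v')$, then $\beta(v')-\beta(v)\ge c_\eta$.*

*Proof.* Let $d=\beta(v')-\beta(v)$, and assume $d\le\eta/2$. Each $s\in(v+\eta,v')$ has $s-\beta(s)\ge\eta/2$, so $W'(\beta(s))\le4/\eta$ by (7). The bids of these types are covered by at most $d/\lambda+1$ intervals of length $\lambda$. By (8),
$$(\eta\min f)^{n-1}\le Q(v')-Q(v+\eta)\le C(d+\lambda)/\eta.\qquad∎$$

## B. Proof of Theorem 4.1

Let $\beta_\lambda\to\beta$ be $\varepsilon$-stationary strategies with $\varepsilon=o(\lambda^3)$. By Lemma A.2, $\beta$ is strictly increasing. Its bid distribution $G$ is therefore continuous, and $G_\lambda\to G$ uniformly. Put $\varphi=F^{-1}\circ G$, so that $\varphi(b)\ge b$ and $\varphi(\beta(v))=v$. Where $\varphi(b)>b$, let
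$$a(b)=\frac{G(b)}{(n-1)(\varphi(b)-b)}.$$
This is the bid density required by the first-order condition of the original auction.

Call $b$ *played* if $b=\beta_\lambda(v)$ for some $v\in(0,1)$. In that case $G_\lambda(b-)\le F(v)\le G_\lambda(b)$. Together with (4) and (5), this gives
$$v=\varphi(b)+o(1),\qquad(v-b)W'(b)=G(b)^{n-1}+o(1),\tag{9}$$
uniformly over played $b>0$. At played bids in a compact subset of $(0,1)$, we thus have $c\le(v-b)W'(b)\le2$ and $W',\mu\ge c$. If $\mu$ is also bounded at these bids, Lemma A.1 gives
$$(n-1)(\varphi(b)-b)\,k(b)=G(b)+o(1).\tag{10}$$

The interval $(0,1)$ is the union of its open subsets
$$\Omega=\{b:\varphi(b)>b\},\qquad D=\{b:\theta(\varphi(b)-b)\,q(\varphi(b))<2Q(\varphi(b))\}.$$
Constants below may depend on the compact interval under consideration.

**Step 1: On $\Omega$, $G$ has a density $g\le a$.** Let $J\subset\Omega$ be a compact interval. By (9), $W'\le C$ at played bids near $J$. By (8), intervals of length $\lambda$ near $J$ have mass $O(\lambda)$, so $\mu\le C$ on $J$. Hence $k\le\max_Ja+o(1)$ at played bids in $J$, by (10).

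Apply Cauchy–Schwarz for the positive definite kernel $K_\lambda(x-y)$ to $G_\lambda|_J$ and to Lebesgue measure on the $\eta$-neighborhood of $J$. This gives
$$(1-o(1))\,G_\lambda(J)^2\le\big(\max_Ja+o(1)\big)\,G_\lambda(J)\,(|J|+2\eta).$$
Letting $\lambda\to0$ and then $\eta\to0$ yields $G(J)\le|J|\max_Ja$. The claim follows because $a$ is continuous.

**Step 2: A differential inequality on $D$.** Partition the line into *cells* of length $\lambda$, and each cell into *subcells* of length $h=\lambda/\lceil1/\lambda\rceil\in[\lambda^2/2,\lambda^2]$. Let $\rho$ be the histogram that equals $G_\lambda(A)/h$ on each subcell $A$. We claim that, at played bids in a compact interval $J\subset D$,
$$k'\le C\mu^2-c\,(W')^2\rho+\omega,\qquad\text{where }\omega\ge0\text{ and }\int_J\omega\,dG_\lambda\to0.\tag{11}$$

By (9) and the definition of $D$, there is $\gamma\in(0,1)$ such that, for small $\lambda$,
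$$\theta q(s)/2\le(1-\gamma)W'(b')$$
whenever type $s$ bids in a subcell that meets $J$ and contains the played bid $b'$.

First let $A$ be a subcell meeting $J$ with $G_\lambda(A)>C_0\varepsilon$, where $C_0$ is a large constant. The types bidding in $A$ form an interval of length $L\ge G_\lambda(A)/\max f$. Choose $v<v'$ in its interior with $v'-v\ge(1-\gamma/2)L$, and let $b\le b'$ be their bids. By (6), $\theta\kappa(A)\le(1-\gamma)LW'(b')$. Also, $(v-y)W''(y)$ varies by at most $Ch\mu(b)/\lambda^2\le C\mu(b)$ over $y\in A$. Stationarity, (4), and (6) now give
$$\begin{aligned}2\varepsilon&\ge\partial^+U(v',b')-\partial^-U(v,b)\\&=(v'-v)W'(b')-\theta\kappa([b,b'])+\int_b^{b'}\big((v-y)W''(y)+O(\mu(y))\big)\,dy\\&\ge\tfrac\gamma2LW'(b')+(b'-b)\big((v-b)W''(b)-C\mu(b)\big).\end{aligned}$$
For large $C_0$, we have $2\varepsilon<\frac\gamma4LW'(b')$. Since $b'-b\le h$ and $L\ge ch\rho$, it follows that
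$$(v-b)W''(b)\le C\mu(b)-c\rho W'(b).$$
Divide by $v-b$, which is comparable to $1/W'(b)$. This gives $W''\le C\mu^2-c(W')^2\rho$ at $b$. The inequality extends to all of $A$, because $W''$ varies there by at most $C\mu\le C\mu^2$, while $W'$ and $\mu$ vary by bounded factors. Lemma A.1 turns it into (11) with $\omega=0$.

On the remaining subcells, $\rho\le C_0\varepsilon/h\le1$. There (11) holds with $\omega=|k'|\le\mu/\lambda$, and
$$\int_J\omega\,dG_\lambda\le\frac{C\varepsilon}{\lambda h}\int_{\mathbb R}\mu=O(\varepsilon/\lambda^3)\to0.$$

**Step 3: An a priori bound.** For every compact interval $J\subset D$, we claim that
$$\int_J(\rho^2+\mu^4)\,db+\int_J\mu^3\,dG_\lambda\le C.\tag{12}$$
Take a Lipschitz cutoff $0\le\zeta\le1$ that equals one near $J$ and is supported in a compact subinterval of $D$. For the $i$-th cell $I_i$, let
$$m_i=\frac1\lambda\int_{I_i}\zeta\,dG_\lambda,\qquad\hat m_i=\sum_je^{-|i-j|/2}m_j,\qquad N_p=\lambda\sum_im_i^p.$$
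Only $O(1/\lambda)$ cells meet $[0,1]$, so $N_3\le CN_4^{3/4}$. Young's inequality gives $\lambda\sum_i\hat m_i^p\le CN_p$. The Lipschitz bound on $\zeta$ and (8) imply
$$\zeta\mu\le C(1+\hat m_i),\qquad\zeta W'\ge c\,(m_i-C)^+\qquad\text{on }I_i.\tag{13}$$
Since $\int_{I_i}\rho^{-1}dG_\lambda\le\lambda$, Cauchy–Schwarz gives $\int_{I_i}\zeta^2\rho\,dG_\lambda\ge\lambda m_i^2$. Therefore
$$X:=\int\zeta^4(W')^2\rho\,dG_\lambda\ge cN_4-C.$$

For an upper bound on $X$, we use that $K_\lambda'$ is odd:
$$\Big|\int\zeta^4k'\,dG_\lambda\Big|=\frac12\Big|\iint\big(\zeta(x)^4-\zeta(y)^4\big)K_\lambda'(x-y)\,dG_\lambda(x)\,dG_\lambda(y)\Big|\le C\int\zeta^3\mu\,dG_\lambda.$$
Here we used $|\zeta(x)^4-\zeta(y)^4|\le C|x-y|(\zeta(x)^3+\zeta(y)^3)$ and $|tK_\lambda'(t)|\le C\lambda^{-1}e^{-|t|/(2\lambda)}$. Integrating (11) against $\zeta^4dG_\lambda$, and then using (13) and Hölder's inequality, we get
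$$X\le C+C\int(1+\zeta\mu)^2\zeta\,dG_\lambda\le C(1+N_3)\le C\big(1+N_4^{3/4}\big).$$
Thus $N_4$ and $X$ are bounded. Since $W'\ge c$ at played bids, $\int_J\rho^2db\le CX$. The other terms in (12) are at most $C(1+N_4)$ by (13).

**Step 4: No clustering at scale $\lambda$.** Define the interaction across the level $b$ by
$$P_\lambda(b)=\int_{x\le b}k'(x)\,dG_\lambda(x)=\iint_{x\le b<y}K_\lambda'(x-y)\,dG_\lambda(x)\,dG_\lambda(y)\ge0.$$
The two expressions agree because $K_\lambda'$ is odd. We claim that, in Lebesgue measure on a compact interval $J\subset D$,
$$P_\lambda-\tfrac12k^2\to0,\qquad k\cdot\big((n-1)(\varphi-b)k-G\big)\to0.\tag{14}$$

Let $J'\subset D$ be a compact interval with $J$ in its interior. Let $Z_\lambda\subset J$ be the set where the Hardy–Littlewood maximal function of $\rho^2\mathbf 1_{J'}$ is at most a fixed number $T$. By (12) and the maximal inequality, $|J\setminus Z_\lambda|\le C/T$. It suffices to prove that (14) holds uniformly on $Z_\lambda$.

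Take any sequence $b_\lambda\in Z_\lambda$, and pass to a subsequence with $b_\lambda\to b$. Let $\nu_\lambda$ be the image of $\lambda^{-1}G_\lambda|_{J'}$ under $y\mapsto(y-b_\lambda)/\lambda$. Then $\nu_\lambda([-r,r])\le C\sqrt T(r+1)$, and the functions $t\mapsto\rho(b_\lambda+\lambda t)$ are bounded in $L^2_{\rm loc}$. The rescaled subcells have length at most $\lambda$. Along a further subsequence, $\nu_\lambda$ therefore converges vaguely to an *absolutely continuous* measure $\nu$ of linear growth.

Mass outside $J'$ contributes only exponentially small terms. Hence $\mu(b_\lambda+\lambda t)$ is bounded and $k(b_\lambda+\lambda t)\to(K*\nu)(t)$, locally uniformly in $t$. Moreover,
$$P_\lambda(b_\lambda)\to\iint_{s\le0<t}K'(s-t)\,d\nu(s)\,d\nu(t).$$
If $\nu=0$, both expressions in (14) tend to zero at $b_\lambda$.

Suppose $\nu\ne0$. Every point of its support is a limit of rescaled played bids. By (10), $\varphi(b)>b$ and $K*\nu=a(b)$ on the support, which has positive Lebesgue measure. Since $K*\nu$ is real analytic, it is constant. The Fourier transform of $K$ is smooth and has no zeros, so the tempered distribution $\nu-a(b)\,dt$ vanishes. Thus $k(b_\lambda)\to a(b)$ and $P_\lambda(b_\lambda)\to a(b)^2/2$. This proves (14).

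**Step 5: No gaps below played bids.** By (11), (12), and Hölder's inequality, for $b<b'$ in $J$,
$$P_\lambda(b')-P_\lambda(b)\le\int_{(b,b']}(C\mu^2+\omega)\,dG_\lambda\le C\big(G(b')-G(b)\big)^{1/3}+o(1).$$
So $P_\lambda$ is the sum of a nonincreasing function and a uniformly bounded nondecreasing one. It is bounded in measure by (12) and (14), and hence locally bounded in the interior of $J$. By Helly's theorem, a subsequence converges there pointwise to some $P\ge0$.

By (14), $k\to\sqrt{2P}$ in measure. As $k$ is bounded in $L^4(J)$ and $k\,db\to dG$ weakly, $G$ has density $g=\sqrt{2P}$ in the interior of $J$. Almost everywhere, either $g=0$ or $g=a\ge c$. Furthermore,
$$g(b')^2\le g(b)^2+C\big(G(b')-G(b)\big)^{1/3}\qquad(b<b').$$
If $g(b)=0$, then $g<c$ on an interval of fixed length to the right of $b$, so $g=0$ a.e. there. By iteration, $g=0$ a.e. on the rest of $J$. We conclude:

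$(*)$ *If $b_0\in D$ and $G(b)>G(b_0)$ for all $b>b_0$, then $g=a$ a.e. near $b_0$.*

**Step 6: Admissibility.** Put $\delta(b)=bG(b)^{n-1}-\int_0^{\varphi(b)}s\,q(s)\,ds$, so that $\Delta=\delta\circ\beta$. By Steps 1 and 5, the continuous function $\delta$ is locally absolutely continuous on $\Omega\cup D=(0,1)$, and
$$\delta'=G^{n-2}\big(G-(n-1)(\varphi-b)g\big)\ge0.$$
Hence $\Delta$ is nondecreasing.

Suppose $\Delta(v_0)>H(v_0)$. Then $b_0=\beta(v_0)\in D$ by (1), and $(*)$ applies because $\beta$ is right-continuous. Near $b_0$, therefore, $\delta$ is constant and $\varphi$ is strictly increasing. The latter makes $\beta$ continuous at $v_0$, so $\Delta$ is constant near $v_0$. ∎

## C. Proof of Theorem 4.2

**Step 1: Reduction to finitely many jumps.** By (2), $\Delta$ is bounded. For $\eta>0$, the step function $\Delta_\eta=\eta(\lfloor\Delta/\eta\rfloor-1)^+$ jumps only at points $v\in(0,1)$ near which $\Delta$ is not constant. At these points, $\Delta_\eta(v)<\Delta(v)\le H(v)$. Also, $\beta^*+\Delta_\eta/Q\to\beta$ in $L^1$ by dominated convergence.

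By a diagonal argument, we may thus assume that $\Delta$ is a step function with jumps at $v_1<\dots<v_m$, and that the bids $l_j=\beta(v_j)$ satisfy
$$\theta(v_j-l_j)\,q(v_j)>2Q(v_j),\qquad j=1,\dots,m.\tag{15}$$
The case $m=0$ is allowed. Put $v_0=l_0=0$ and $v_{m+1}=1$, and call $(v_j,v_{j+1}]$ *block $j$*. Choose caps $r_j\in(\beta(v_{j+1}-),l_{j+1})$ for $j<m$, and let $r_m=1$. Inside block $j$, $\beta$ is strictly increasing and
$$(v-\beta(v))Q(v)=V_j(v):=(v_j-l_j)Q(v_j)+\int_{v_j}^vQ.\tag{16}$$

**Step 2: A fixed point with adjustable pools.** Consider pairs $(\alpha,t)$, where $\alpha$ is nondecreasing and maps block $j$ into $[l_j,r_j]$, and $t_j\in[v_j,v_{j+1}]$ for $j=1,\dots,m$. They form a compact convex subset of $L^1\times\mathbb R^m$. Set $t_0=0$. Let $\alpha^t$ equal $l_j$ on each *pool* $(v_j,t_j]$, and $\alpha$ on the remaining *free* types. With $U$ computed against $\alpha^t$, put $\Gamma_j=\partial^-U(v_j,l_j)$.

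Map $(\alpha,t)$ to $(\tilde\alpha,\tilde t)$ as follows. On block $j$, $\tilde\alpha(v)$ is the smallest maximizer of $U(v,\cdot)$ over $[l_j,r_j]$. The number $\tilde t_j$ is the projection of $t_j-\Gamma_j$ onto $[v_j,v_{j+1}]$.

Since $W$ is strictly increasing, $U$ has strictly increasing differences. Thus $\tilde\alpha$ is nondecreasing, and the maximizer is unique for all but countably many types. As $U$ depends continuously on $\alpha^t\in L^1$, uniformly in $(v,b)$, the map to $\tilde\alpha$ is continuous in $L^1$. The numbers $\Gamma_j$ are continuous as well. Indeed, the event $\{M\ge l_j\}$ in $R(l_j-)$ says that some opponent has value above $v_j$, and does not depend on $(\alpha,t)$.

Schauder's theorem gives a fixed point. Let $\beta_\lambda=\tilde\alpha^t$ at this point, with $\beta_\lambda(0)=0$. Pooled types do not overbid, since $l_j<v_j$. Free types do not overbid, since $l_j\le v_j$ and $\partial^-U(v,b)<0$ for $b>v$. So $\beta_\lambda$ is a strategy.

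**Step 3: The pools are small.** Let $j\ge1$. If $t_j>v_j$, then $\Gamma_j\le0$. Since $\partial^+U\le\partial^-U$, (7) and (8) give $Q(t_j)-Q(v_j)=O(\lambda)$. For small $\lambda$ we therefore have $t_j<v_{j+1}$, and so
$$\Gamma_j\ge0,\quad\text{with equality if }t_j>v_j.\tag{17}$$

Free types bidding below their cap satisfy $\partial^+U\le0$. For fixed $\eta>0$, Lemma A.2 shows that each type of block $j$ above $t_j+3\eta$ bids either $r_j$ or at least $l_j+c_\eta$. Bids from other blocks are bounded away from $l_j$. By (5),
$$W(l_j)\to Q(v_j),\qquad R(l_j-)\to0.\tag{18}$$
By (3), $U(t_j,l_j)\to V_j(v_j)$, and this also holds for $j=0$.

**Step 4: The caps do not bind.** Let $\Pi_j(v)=\max_{b\in[l_j,r_j]}U(v,b)$. This function is convex, with subgradient $W(\beta_\lambda(v))$ at free types. Hence
$$\Pi_j(v)=\Pi_j(t_j)+\int_{t_j}^vW(\beta_\lambda(s))\,ds,\qquad t_j\le v\le v_{j+1}.\tag{19}$$
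Suppose that $j<m$ and that, along a sequence $\lambda\to0$, some type bids $r_j$. Let $s\ge t_j$ be the infimum of these types. By Lemma A.2, $W(\beta_\lambda(v))\ge Q(v-2\eta)-o(1)$ uniformly on $(t_j+2\eta,s)$, for every $\eta>0$. So (19) gives $\Pi_j(s)\ge V_j(s)-o(1)$.

On the other hand, $s\ge r_j$, and higher blocks bid at least $l_{j+1}>r_j$. Thus
$$\Pi_j(s)=U(s,r_j)\le(s-r_j)Q(v_{j+1})+o(1).$$
The function $V_j(s)-(s-r_j)Q(v_{j+1})$ is nonincreasing on $[v_j,v_{j+1}]$. Its value at $v_{j+1}$ is $(r_j-\beta(v_{j+1}-))Q(v_{j+1})>0$, a contradiction. No type $v<1$ bids the last cap $r_m=1$ either.

**Step 5: The kinks hold the pools.** Let $j\ge1$. By (17), every type $v>v_j$ satisfies
$$\partial^-U(v,l_j)=\Gamma_j+(v-v_j)W'(l_j)>0.$$
Together with Step 4, this shows that every free type in $(0,1)$ is at a local maximum over the full bid space $[0,1]$.

Now suppose $t_j>v_j$. By (4), (17), and (18), $W'(l_j)=Q(v_j)/(v_j-l_j)+o(1)$. The event that one opponent is in the pool and all others are in lower blocks gives
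$$\kappa(\{l_j\})\ge\frac{(n-1)F(v_j)^{n-2}\big(F(t_j)-F(v_j)\big)}{2+(n-2)e^{-(l_j-r_{j-1})/\lambda}}=\Big(\frac{q(v_j)}2+o(1)\Big)(t_j-v_j).$$
For every pooled type $v$ and all small $\lambda$, (15) now yields
$$\partial^+U(v,l_j)=(v-v_j)W'(l_j)-\theta\kappa(\{l_j\})\le(t_j-v_j)\Big(\frac{Q(v_j)}{v_j-l_j}-\frac{\theta q(v_j)}2+o(1)\Big)<0.$$
So pooled types are at strict local maxima, and $\beta_\lambda$ is a local equilibrium.

**Step 6: Convergence.** Lemma A.2 now applies to all types and gives $W(\beta_\lambda(v))\to Q(v)$ for $v\in(0,1)$. For fixed $v$ inside block $j$ and small $\lambda$,
$$U(t_j,l_j)\le\Pi_j(t_j)\le\Pi_j(v)\le(v-l_j)W(\beta_\lambda(v)).$$
Letting $\lambda\to0$ and then $v\downarrow v_j$ shows that $\Pi_j(t_j)\to V_j(v_j)$. By (19) and (3),
$$(v-\beta_\lambda(v))\,W(\beta_\lambda(v))\to V_j(v).$$
Comparison with (16) gives $\beta_\lambda(v)\to\beta(v)$ inside every block, and hence in $L^1$. ∎
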